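# An Optimal Berry–Esseen Bound for Quadratic Forms and the Size of Tests of Many Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Berry–Esseen inequality for quadratic forms in independent, non-identically distributed random vectors. It needs four moments and no smoothness, and its constant does not depend on the dimension. The one structural condition is that a fixed share of the variance lies outside the twelve leading eigenvalues. For $r$ restrictions with balanced leverage, this condition gives a Gaussian approximation error of order $r/n$ for the full quadratic form and $\sqrt r/n$ for its off-diagonal part. Both orders are attained. The rate $\sqrt r/n$ survives the estimation of heteroskedastic variances: it bounds the size error of the wild bootstrap under four moments, and of the analytic critical value of Lim, Min, Tan and Wei (2026) under six. In sparse regression under stated design conditions, with the LASSO fitted on a separate subsample of comparable size, a hypothesis involving $O(r)$ coefficients is tested with size error $O(\sqrt r\,s_0^2/n)$ up to logarithms, where $s_0$ is the sparsity.

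## 1 Introduction

Let
$$Y=\mathbf X\beta^0+\epsilon,\qquad H_0:R\beta^0=q,$$
where $\mathbf X$ is $n\times p$, possibly with $p>n$, and $\beta^0$ has at most $s_0\ge1$ nonzero entries. The errors are independent with unknown, unequal variances. The matrix $R$ has $r$ linearly independent rows and $m$ nonzero columns.

Lim, Min, Tan and Wei (2026), henceforth LMTW, test $H_0$ with a quadratic form in the desparsified LASSO of van de Geer et al. (2014). Adapting Anatolyev and Sølvsten (2023), they construct one critical value that gives the correct limiting size for both bounded and diverging $r$.

Their argument uses a Gaussian approximation whose error is about $n^{-1/14}+(r/n)^{1/5}$. The first term still exceeds $1/3$ at $n=10^6$. The theory therefore says little about how far the size is from its nominal level, or how that gap grows with the number of restrictions. This paper finds the exact worst-case order of the approximation error under an eigenvalue condition, and carries it over to feasible tests.

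### 1.1 Contribution to the Literature

Our main result is Theorem 3.1, a bound for quadratic forms in arbitrary independent arrays. Its simplest consequence concerns the chi-square approximation. If $\xi_1,\dots,\xi_n$ are independent centered vectors in $\mathbb R^r$, their covariances sum to $I_r$, and $r\ge13$, then
$$\sup_y\Big|\mathbb P\Big(\big|\textstyle\sum_i\xi_i\big|^2\le y\Big)-\mathbb P(\chi_r^2\le y)\Big|\le \frac Cr\sum_i\mathbb E|\xi_i|^4 \tag{1.1}$$
with an absolute constant $C$. When the coordinates of $\sqrt n\,\xi_i$ have bounded fourth moments, the right side is $O(r/n)$.

Earlier work falls into two strands. The first obtains the rate $1/n$ for i.i.d. summands. Bentkus and Götze (1997) treat $r\ge9$, Götze and Zaitsev (2014) treat $r\ge5$, and Bentkus and Götze (1999) treat U-statistics. Their constants depend on the dimension or on individual leading eigenvalues, and do not give the dependence on $r$ in (1.1). The i.i.d. assumption also excludes fixed regressors with unequal variances.

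The second strand allows growing dimension or general weights, at slower rates. In the setting of (1.1), with bounded coordinatewise fourth moments, Fang and Koike (2024) obtain $n^{-1/8}+(r/n)^{1/6}$, and also $r/\sqrt n$ up to a logarithm. They show that $r=o(n)$ is necessary. For off-diagonal forms in scalar variables, the bounds of Götze and Tikhomirov (1999) are at best of order $n^{-1/2}$.

Zhilova (2026) gives fourth-moment inequalities over ellipsoids. We could consult only part of that preprint, so (1.1) and Corollary 3.2 may overlap with it. By Proposition 3.1, however, no bound for ellipsoids can beat $r/n$ in our setting. The rate $\sqrt r/n$ requires the indefinite, off-diagonal form.

**Table 1. Gaussian approximation errors in balanced problems of dimension $r$**

| Paper | Summands | Eigenvalue condition | Full form | Off-diagonal form |
|---|---|---|---|---|
| Götze and Zaitsev (2014) | i.i.d. vectors | $r\ge5$ | $C_r/n$ | |
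| Fang and Koike (2024) | independent vectors | identity covariance | $n^{-1/8}+(r/n)^{1/6}$ | |
| LMTW | independent scalars | none | about $n^{-1/14}+(r/n)^{1/5}$ | about $n^{-1/14}$ |
| This paper | independent scalars or vectors | (3.2) | $r/n$, attained | $\sqrt r/n$, attained |

Our second contribution concerns estimated critical values. LMTW prove that their critical value is asymptotically valid, and Lim, Wang and Zhang (2024) do the same for a bootstrap in a related problem. An estimated critical value typically fluctuates on the scale $n^{-1/2}$. Theorem 4.1 shows that the size error is nevertheless $O(\sqrt r/n)$, even for skewed or discrete errors. Theorem 4.2 extends this to sparse regression.

Several ideas in the proofs are borrowed. The symmetrization inequality is due to Götze (1979). The reduction to random signs, the multiplicative inequality and its integration over level sets come from Bentkus and Götze (1997). Reserving a block of summands to preserve oscillation is standard in that literature, and the cancellation of skewness in even statistics is classical (Hall, 1992). The new steps are:

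- a two-sided thinning argument that removes the dependence on dimension and on identical distributions (Lemma B.1);
- a dimension-free bound on the skewness terms;
- the treatment of estimated critical values.

The results have three limits. First, some eigenvalue condition is necessary (see Remark 3.1 and Huang and Orbanz, 2024), but we do not claim that thirteen is minimal. Second, the regression results use a separate pilot subsample, so they do not cover the unsplit test of LMTW. Third, we do not claim that the dependence on $s_0$ is optimal.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|B\|$, $\|B\|_F$ and $\|B\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The matrix $B^\circ$ is $B$ with its diagonal set to zero. Define
$$\tau(B)=\min_{\operatorname{rank}(B')\le12}\|B-B'\|_F ,$$
so that $\tau(B)^2$ is the sum of the squared singular values after the twelve largest.

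For symmetric $B$ and a standard normal vector $Z$, let $G_B$ and $g_B$ be the distribution function and characteristic function of $Z^\top BZ-\operatorname{tr}B$. Kolmogorov distance is written $\operatorname{Kol}$. Random signs $\omega_i\in\{\pm1\}$ are independent of everything else, and fair unless stated otherwise. Constants $c,C>0$ may change between lines and depend only on the constants in the hypotheses.

### 1.3 Structure of the paper

Section 2 constructs the tests. Section 3 states the approximation theorem and its optimality. Section 4 gives size bounds for fixed and random designs, and Section 5 concludes. All proofs are in the appendices.

## 2 Test Statistic: Motivation and Construction

### 2.1 The Test Statistic

Besides $(Y,\mathbf X)$, set aside a pilot subsample $(Y_0,\mathbf X_0)$ of $n_0\le n$ observations from the same model. Let $\widehat\beta$ minimize $|Y_0-\mathbf X_0\beta|^2/n_0+2\lambda_0\|\beta\|_1$. Let $\widetilde\beta$ be an $\ell_1$-nearest point to $\widehat\beta$ in $\{\beta:R\beta=q\}$, and put $e=Y-\mathbf X\widetilde\beta$.

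Let $\widehat\Theta$ be an approximate inverse of $\widehat\Sigma=\mathbf X^\top\mathbf X/n$ and $\theta>0$ a ridge parameter, both determined by the design. The regularized projection of LMTW is
$$P=\frac1n\mathbf X\widehat\Theta^\top R^\top\big(R\widehat\Theta\widehat\Sigma\widehat\Theta^\top R^\top+\theta I_r\big)^{-1}R\widehat\Theta\mathbf X^\top,\qquad K=\operatorname{tr}P\le r. \tag{2.1}$$
It satisfies $0\preceq P\preceq I_n$.

Since $R\widetilde\beta=q$, their statistic evaluated at the desparsified estimator $\widetilde\beta+\widehat\Theta\mathbf X^\top e/n$ equals
$$\widehat Q=\frac{e^\top Pe}{\sum_iP_{ii}e_i^2}=1+\frac{e^\top P^\circ e}{\sum_iP_{ii}e_i^2}.$$
Studentizing thus removes the diagonal. This is what improves the error from $r/n$ to $\sqrt r/n$.

### 2.2 Construction of Critical Values

Let $H=\operatorname{diag}(e)P\operatorname{diag}(e)$. We reject when $e^\top P^\circ e>\widehat c_\alpha$, for either of two choices of $\widehat c_\alpha$.

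- **Analytic.** $\widehat c_\alpha$ is the $(1-\alpha)$-quantile of $G_{\widetilde H}$, where $\widetilde H=(\|H^\circ\|_F/\|H\|_F)H$, with $\widetilde H=0$ if $H=0$. This rule is a rearrangement of the rule $\widehat Q>\mathcal C_\alpha$ of LMTW, with their off-diagonal variance estimator $\widehat\Phi$.
- **Wild bootstrap.** $\widehat c_\alpha$ is the $(1-\alpha)$-quantile of $\omega^\top H^\circ\omega$ given the data.

## 3 Strong Approximation of Quadratic Forms

This section does not use the regression model. Let $(\xi_i,\gamma_i)$, $i\in[n]$, be independent centered pairs. Each $\xi_i$ is a vector in a Euclidean space of any dimension, with covariance $\Sigma_i$ and finite fourth moment. Each $\gamma_i$ is a scalar that may depend on $\xi_i$.

For a symmetric matrix $A$, put
$$h_{ij}=\xi_i^\top A\xi_j\ \ (i\ne j),\qquad h_{ii}=0,\qquad U=\sum_{i,j}h_{ij}.$$
Let $\mathcal A$ be the block matrix with blocks $\Sigma_i^{1/2}A\Sigma_j^{1/2}$ for $i\neq j$ and zero diagonal blocks. If the $\xi_i$ are Gaussian, $U$ has distribution function $G_{\mathcal A}$.

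Rescale so that $\|\mathcal A\|_F^2=\sum_{i,j}\mathbb Eh_{ij}^2=1$, and define
$$\delta=\Big(\sum_{i,j}\mathbb Eh_{ij}^4\Big)^{1/2}+\sum_i\mathbb E\Big(\sum_jh_{ij}^2\Big)^2+\sum_i\mathbb E\gamma_i^2. \tag{3.1}$$

**Theorem 3.1.** *Suppose that*
$$\tau(\mathcal A)\ge\rho>0. \tag{3.2}$$
*Then, with $C_\rho$ depending only on $\rho$,*
$$\sup_y\Big|\mathbb P\Big(U+\sum_i\gamma_i\le y\Big)-G_{\mathcal A}(y)\Big|\le C_\rho\,\delta .$$

Condition (3.2) does not require any single eigenvalue to be large. It covers weighted chi-square limits, normal limits and their convolutions. The perturbation $\sum_i\gamma_i$ costs its variance rather than its standard deviation. We use this for the diagonal, for the estimated critical value and for the LASSO error.

The regression application uses the following conditions.

**Assumption 1.** For constants $0<\underline c\le\overline c<\infty$:

1. The errors $\epsilon_i$ are independent and centered, with $\sigma_i^2=\mathbb E\epsilon_i^2\ge\underline c$ and $\mathbb E\epsilon_i^4\le\overline c$.
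2. $P$ is a fixed symmetric matrix with $0\preceq P\preceq I_n$, $K=\operatorname{tr}P>0$ and $\max_iP_{ii}\le\overline cK/n$.
3. $\tau(P^\circ)^2\ge\underline cK$.

**Remark 3.1.** Parts 1 and 2 are the moment and leverage conditions of LMTW, who also assume $\|P^\circ\|_F^2\gtrsim K$. Since $\|P^\circ\|\le1$, we have $\tau(P^\circ)^2\ge\|P^\circ\|_F^2-12$. Their condition therefore implies part 3 once $K$ exceeds a constant. Part 3 also holds for every orthogonal projection of rank at least 13 with $\max_iP_{ii}\le1/52$.

A condition of this kind cannot be dropped. For $r=1$, the statistic $(\sum_i\omega_i)^2/n$ has atoms of order $n^{-1/2}$.

**Corollary 3.1.** *Under Assumption 1, with independent $\mathcal E_i\sim\mathcal N(0,\sigma_i^2)$,*
$$\operatorname{Kol}(\epsilon^\top P^\circ\epsilon,\ \mathcal E^\top P^\circ\mathcal E)\le C\frac{\sqrt K}n,\qquad \operatorname{Kol}(\epsilon^\top P\epsilon,\ \mathcal E^\top P\mathcal E)\le C\frac Kn .$$

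**Corollary 3.2.** *Let $\xi_i$ be independent centered vectors with $\Sigma=\sum_i\Sigma_i$, and suppose $\tau(\Sigma)\ge\rho\|\Sigma\|_F>0$. Then*
$$\operatorname{Kol}\Big(\big|\textstyle\sum_i\xi_i\big|^2,\ |\Sigma^{1/2}Z|^2\Big)\le C_\rho\,\dfrac{\sum_i\mathbb E|\xi_i|^4}{\|\Sigma\|_F^2}.$$
*In particular, (1.1) holds.*

The next result shows that these orders cannot be improved.

**Proposition 3.1.** *Let $r\ge13$ and $n=rk$ with an integer $k\ge2$. Let $P$ project onto the indicators of $r$ groups of size $k$, and let the errors be random signs. Then Assumption 1 holds with $K=r$ and absolute constants. For an absolute $c>0$:*

1. *The two distances in Corollary 3.1 are at least $c\sqrt r/n$ and $cr/n$, respectively.*
2. *With $e=\epsilon$ and either critical value, the size error is at least $c\sqrt r/n$ for some $\alpha\in[0.01,0.1]$.*

In this example, let $\xi_i$ be $\epsilon_i/\sqrt k$ times the unit vector of the group of $i$. The right side of (1.1) is then $Cr/n$, so (1.1) is attained as well.

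## 4 Size Theory

Fix $\alpha_0\in(0,1/2)$ and let $\alpha\in[\alpha_0,1-\alpha_0]$. Constants may depend on $\alpha_0$.

### 4.1 Fixed Design

We first treat residuals that differ from the errors by a fixed vector.

**Theorem 4.1.** *Let Assumption 1 hold, and let $e=\epsilon+d$ with $d$ fixed and $\|d\|_\infty\le\overline c$. For the wild bootstrap critical value,*
$$\big|\mathbb P(e^\top P^\circ e>\widehat c_\alpha)-\alpha\big|\le C\Big\{\frac{\sqrt K}{n}\big(1+|d|^2\big)+\frac{d^\top Pd}{\sqrt K}\Big\}. \tag{4.1}$$
*If also $\max_i\mathbb E\epsilon_i^6\le\overline c$, the same bound holds for the analytic critical value.*

For $d=0$ the rate $\sqrt K/n$ is sharp, by Proposition 3.1. It is at most $n^{-1/2}$ even when $K$ is proportional to $n$. The estimation error $d$ enters only quadratically.

Now let $P$ be given by (2.1), and write $\ell=\log(np)$.

**Assumption 2.**

1. The pilot errors satisfy Assumption 1.1 and are independent of $\epsilon$.
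2. The columns of $\mathbf X/\sqrt n$ and $\mathbf X_0/\sqrt{n_0}$ have norm at most $\overline c$. The entries of $\mathbf X$ and $\mathbf X_0$ are bounded by some $\bar x\ge1$ with $\bar x^2s_0^2\ell\le\overline c\,n_0$.
3. $|\mathbf X_0u|^2/n_0\ge\underline c|u|^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$ for some $S$ with $|S|\le s_0$.
4. $\|\widehat\Theta\widehat\Sigma-I_p\|_{\max}\le\overline c\sqrt{\ell/n}$, $\|R\|\le\overline c$ and $\theta\ge\underline c$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, with bounded sixth error moments if the analytic critical value is used. Take $\lambda_0=C_0\sqrt{\ell/n_0}$ for a large enough constant $C_0$. Under $H_0$,*
$$\big|\mathbb P(e^\top P^\circ e>\widehat c_\alpha)-\alpha\big|\le C\,\frac{\ell^2}{n_0}\Big(\frac{m s_0^2}{\sqrt K}+\bar x^4\Big). \tag{4.2}$$

The bound holds in finite samples and uniformly over $\beta^0$, with no lower bound on the nonzero coefficients. For a bounded design with $m\asymp K\asymp r$ and $n_0\asymp n$, it is $C\sqrt r\,s_0^2\ell^2/n$. Taking $n_0\asymp n/\log n$ uses a vanishing share of the data for the pilot, at the cost of one more logarithm.

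The tests also have power against alternatives at squared distance just above $\sqrt K/n$.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold along a sequence with fixed constants, with $\lambda_0$ as above. Suppose that $RR^\top=I_r$, that the matrix inverted in (2.1) has bounded norm, that $m^2\ell=o(n)$, and that the right side of (4.2) tends to zero. If $n|R\beta^0-q|^2/\sqrt K\to\infty$, both tests reject with probability tending to one.*

### 4.2 Random Design

**Corollary 4.1.** *Let the two subsamples be independent and satisfy Assumption 2 of LMTW: independent, marginally sub-Weibull($\nu$) rows, together with their moment, leverage and sparsity conditions. Choose $\widehat\Theta$ and $\theta$ as in their Theorem 4.2, and $\lambda_0$ as above. Suppose that $n_0\asymp n$, that $s_0^2\ell^{1+2/\nu}=O(n)$, and that $r$ exceeds a large enough constant. For the analytic critical value, assume bounded conditional sixth error moments. Under $H_0$,*
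$$\mathbb P\big(e^\top P^\circ e>\widehat c_\alpha\mid\mathbf X,\mathbf X_0\big)-\alpha=O_{\mathbb P}\Big(\frac{\ell^2}{n}\Big(\frac{ms_0^2}{\sqrt r}+\ell^{4/\nu}\Big)\Big).$$

## 5 Conclusion

Under four moments, balanced leverage and the eigenvalue condition, the worst-case Gaussian approximation error for $r$ restrictions has exact order $r/n$. Removing the diagonal reduces it to $\sqrt r/n$. Estimating the variances costs nothing further in order, either with the wild bootstrap or, under six moments, with the analytic critical value.

Two questions remain. One is whether thirteen eigenvalues can be reduced to five, as in the fixed-dimensional i.i.d. theory. The other is whether the pilot subsample can be avoided.

## Appendix A. Auxiliary Lemmas for Matrices and Moments

The function $\tau$ is 1-Lipschitz in Frobenius norm, and $\tau(C_1BC_2)\le\|C_1\|\|C_2\|\tau(B)$. In particular, passing to a submatrix cannot increase it. For a block matrix $B$, let
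$$\Xi(B)=\sum_i\|B_{i\cdot}\|_F^4+\sum_j\|B_{\cdot j}\|_F^4 .$$

**Lemma A.1 (Sampling).** *Let $C_{ij}$ be fixed matrices, and let $x_i$, $y_j$ be mutually independent random matrices with finite fourth moments. Let $B$ have blocks $x_i^\top C_{ij}y_j$, and let $\bar B$ have blocks $(\mathbb Ex_ix_i^\top)^{1/2}C_{ij}(\mathbb Ey_jy_j^\top)^{1/2}$. Then*
$$\mathbb E\big(\tau(B)^2-\tau(\bar B)^2\big)^2+\mathbb E\big(\|B\|_F^2-\|\bar B\|_F^2\big)^2\le C\,\mathbb E\,\Xi(B).$$

*Proof.* We have $\tau(B)^2=\operatorname{tr}BB^\top-\max_\Pi\operatorname{tr}\Pi BB^\top$, where $\Pi$ ranges over orthogonal projections of rank at most 12. Changing $BB^\top$ by $\Delta$ therefore changes $\tau(B)^2$ by at most $|\operatorname{tr}\Delta|+\sqrt{12}\|\Delta\|_F$, and changes $\|B\|_F^2$ by $\operatorname{tr}\Delta$.

Let $B'$ have blocks $(\mathbb Ex_ix_i^\top)^{1/2}C_{ij}y_j$. Its block columns $c_j$ are independent, and
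$$B'B'^\top-\bar B\bar B^\top=\sum_j\big(c_jc_j^\top-\mathbb Ec_jc_j^\top\big).$$
The trace and Frobenius norm of this sum have second moments at most $\sum_j\mathbb E\|c_j\|_F^4$. This is at most $\mathbb E\,\Xi(B)$, because $\|c_j\|_F^2=\mathbb E[\|B_{\cdot j}\|_F^2\mid y_j]$.

Given the $y_j$, the block rows of $B$ are independent and $B^\top B$ has mean $B'^\top B'$. The same argument then compares $B$ with $B'$. ∎

**Lemma A.2 (Seven blocks).** *In the setting of Theorem 3.1, let $\delta$ be small enough in terms of $\rho$. There is a partition of $[n]$ into sets $I_1,J_1,\dots,I_7,J_7$ such that $\tau(\mathcal A_{I_aJ_a})\ge c$ for every $a$, even after any two indices are deleted.*

We call $\mathcal B_a=I_a\cup J_a$ the *blocks*.

*Proof.* Put $\pi=\rho^2/10^4$. Draw sets $I_1,J_1,\dots,I_7,J_7$ by placing each index in each set independently with probability $\pi$.

By Jensen's inequality, $\sum_i\|\mathcal A_{i\cdot}\|_F^4\le\delta$. Lemma A.1 applies with $\bar B=\pi\mathcal A$. For small $\delta$, it shows that with probability above $1/2$ we have $\tau(\mathcal A_{I_aJ_a})\ge\pi\rho/2$ for all $a$.

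Now discard every index that lies in two or more sets. The diagonal blocks of $\mathcal A$ vanish, so the expected squared Frobenius norm discarded from the seven submatrices is at most $7\cdot26\pi^3$. With probability at least $1/2$, the discarded amount is at most $364\pi^3\le(\pi\rho/4)^2$.

Some outcome therefore gives disjoint sets with $\tau(\mathcal A_{I_aJ_a})\ge\pi\rho/4$. Add the unused indices to $I_1$. Deleting two indices costs at most $2\delta^{1/4}$. ∎

**Lemma A.3 (Gaussian forms).**

1. *For any matrix $B$, $\mathbb Ee^{-|BZ|^2}\le C\tau(B)^{-13}$. For symmetric $B$, $|g_B(t)|\le C(1+\tau(B)|t|)^{-13/2}$.*
2. *If $B$ is symmetric and $c\le\tau(B)\le\|B\|_F\le C$, then $G_B'$ and $G_B''$ are uniformly bounded. Moreover, $G_B'(y)\ge c'>0$ whenever $\alpha_0\le G_B(y)\le1-\alpha_0$.*

*Proof.* For $x_1\ge x_2\ge\dots\ge0$, summing over distinct indices one at a time gives
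$$13!\prod_l(1+x_l)\ge\sum_{l_1,\dots,l_{13}\text{ distinct}}x_{l_1}\cdots x_{l_{13}}\ge\Big(\sum_{l\ge13}x_l\Big)^{13}.$$
If $\lambda_l$ are the singular values of $B$, the two quantities in part 1 are $\prod(1+2\lambda_l^2)^{-1/2}$ and $\prod(1+4t^2\lambda_l^2)^{-1/4}$. This proves part 1. The upper bounds in part 2 follow by Fourier inversion.

Suppose the lower bound fails along a sequence $(B_n,y_n)$. The $y_n$ are bounded by Chebyshev's inequality. Pass to a subsequence along which $y_n\to y$, and along which $\|B_n\|_F$ and the eigenvalues, ordered by modulus, converge.

The laws then converge to the law $G$ of $\sum_l\lambda_l(Z_l^2-1)+\sigma Z_0$, where the $\lambda_l$ now denote the limiting eigenvalues. By part 1 the densities converge uniformly. Hence $G'$ is continuous, $G'(y)=0$ and $0<G(y)<1$.

If $\lambda_1=0$, then $G$ is normal, a contradiction. Otherwise $\lambda_1(Z_1^2-1)$ has a lower semicontinuous density $f_1$ that is positive on an open half-line. Let $V$ be the sum of the remaining terms. Since $0<G(y)<1$, the variable $y-V$ lies in that half-line with positive probability, so $\mathbb Ef_1(y-V)>0$. By Fatou's lemma, $\mathbb Ef_1(\cdot-V)$ is bounded away from zero near $y$. This function equals $G'$ almost everywhere, again a contradiction. ∎

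**Lemma A.4 (Mixed moments).** *Let $(x_l,y_l)$ be independent centered pairs with sums $x$ and $y$. Then*
$$\mathbb Ex^4y^2\le C\Big(\mathbb Ex^4\,\mathbb Ey^2+\sum_l\mathbb Ex_l^4y_l^2\Big).$$

*Proof.* Put $a=(\mathbb Ex^4)^{1/4}$, $b=(\mathbb Ey^2)^{1/2}$ and $S=\sum_l\mathbb Ex_l^4y_l^2$, and assume all three are finite. Subsums of $x$ have $L^4$ norm at most $a$, and $\sum_l\mathbb Ex_l^4\le a^4$. Thus $\sum_l\mathbb Ey_l^2x^4\le8(a^4b^2+S)$.

For $l\ne l'$, expand $x^4$ in $\mathbb Ey_ly_{l'}x^4$. Only monomials containing both $x_l$ and $x_{l'}$ survive. With $M_k=\sum_l\mathbb E|y_l||x_l|^k$, their total is at most
$$C(M_1^2a^2+M_1M_2a+M_2^2+M_1M_3).$$
Cauchy–Schwarz gives $M_1\le ab$, $M_2\le a^2b$ and $M_3\le aS^{1/2}$, which proves the claim. ∎

## Appendix B. Characteristic Functions at High Frequencies

Throughout, $\kappa=25/4$.

**Definition B.1.** A matrix $a$ is *$(b,\rho)$-regular* if $\|a\|_F\le2$, $\tau(a)\ge\rho$, and $a=a'+a''$, where:

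- $\|a''\|_F\le\rho/100$;
- every entry of $a'$ has modulus at most $b$;
- every row and column of $a'$ has squared norm at most $b$.

Let $\zeta,\zeta'$ have independent coordinates equal to $1$ or $-1$ with probability $1/16$ each, and to $0$ otherwise. Each coordinate has characteristic function $\chi(x)=(7+\cos x)/8\in[0,1]$. Define
$$\mathcal J(B)=\mathbb Ee^{\mathrm i\zeta^\top B\zeta'}=\mathbb E\prod_j\chi\big((B^\top\zeta)_j\big)=\mathbb E\prod_i\chi\big((B\zeta')_i\big).$$
The two product formulas show that deleting rows or columns can only increase $\mathcal J$.

**Lemma B.1 (Thinning).** *If $a$ is $(b,\rho)$-regular, then $\mathcal J(ta)\le C_\rho(|t|^{-1}+b|t|)^{2\kappa}$.*

*Proof.* The idea is to find a submatrix of $ta$ that has large $\tau$, but whose rows and columns are so short that the periodicity of $\chi$ plays no role.

Take $t>0$ and put $\eta=1/t+bt$, which we may assume is small. Define
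$$w=\eta^{1/52},\qquad\pi=\min\{1,w^2/(bt^2)\},\qquad\mu=\pi t .$$
Since $b\le\eta^2$, we have
$$\eta^{-25/26}\le\mu\le2/\eta,\qquad b/\pi\le\eta,\qquad \mu^2b/\pi\le w^2. \tag{B.1}$$

*Step 1: choice of a submatrix.* Keep each row and each column independently with probability $\pi$. Let $\tilde a,\tilde a',\tilde a''$ be the resulting submatrices of $a,a',a''$, divided by $\pi$. Direct computation gives
$$\mathbb E\,\Xi(\tilde a')\le2\big(b/\pi+b^2/\pi^2\big)\|a'\|_F^2\le Cb/\pi,\qquad\mathbb E\|\tilde a''\|_F^2=\|a''\|_F^2 .$$
By Lemma A.1 with $\bar B=a'$, and by Markov's inequality, some outcome satisfies
$$\tau(\tilde a')\ge\rho/2,\quad\|\tilde a'\|_F\le4,\quad\Xi(\tilde a')\le Cb/\pi,\quad\|\tilde a''\|_F\le\rho/50 .$$

Delete every row and column of $\tilde a$ whose squared norm exceeds $w/\mu^2$. Such a vector $x=x'+x''$ has $|x|\le2|x''|$ or $|x|\le2|x'|$. In either case
$$|x|^2\le4|x''|^2+16|x'|^4\mu^2/w .$$
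By (B.1), the deleted squared norm is at most $8(\rho/50)^2+Cw\le(\rho/8)^2$.

Multiplying what remains by $\mu$ gives a submatrix $B$ of $ta$. Its rows and columns have squared norm at most $w$, and
$$\tau(B)\ge\rho\mu/4,\qquad\|B\|_F\le5\mu .$$

*Step 2: comparison with Gaussians.* The sub-Gaussian tail bound gives, for every $k$,
$$\mathbb P(\|B^\top\zeta\|_\infty>1)\le\sum_j2e^{-1/(2|B_{\cdot j}|^2)}\le C_k\|B\|_F^2w^k .$$
For $k=780$ this is at most $C\eta^{13}$. The same bound holds for $\mathbb P(\|BZ\|_\infty>1)$.

Choose $c\le1/2$ with $\chi(x)\le e^{-cx^2}$ on $[-1,1]$. Then
$$\begin{aligned}\mathcal J(ta)\le\mathcal J(B)&\le\mathbb Ee^{-c|B^\top\zeta|^2}+C\eta^{13}\\&=\mathbb E\prod_i\chi\big(\sqrt{2c}\,(BZ)_i\big)+C\eta^{13}\\&\le\mathbb Ee^{-2c^2|BZ|^2}+C\eta^{13}.\end{aligned}$$
The equality holds because both expectations equal $\mathbb E\exp(\mathrm i\sqrt{2c}\,\zeta^\top BZ)$. By Lemma A.3 and (B.1), the last line is at most $C\eta^{25/2}$. ∎

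**Lemma B.2 (Multiplicative inequality).** *Let $f$ be the characteristic function of*
$$Q(\omega)=\sum_{i<j}a_{ij}\omega_i\omega_j+\sum_ia_i\omega_i+a_0,$$
*and put $a_{ji}=a_{ij}$. Suppose $a=(a_{ij})_{I\times J}$ is $(b,\rho)$-regular for some disjoint $I,J$ and some $b\le1$. Then*
$$|f(t)f(t')|\le C\big(|t-t'|^{-1}+b|t-t'|\big)^\kappa. \tag{B.2}$$
*Consequently, for $1\le t_1\le1/b$,*
$$\int_0^{1/b}|f(t)|\,dt\le C,\qquad\int_{t_1}^{1/b}|f(t)|\,\frac{dt}t\le C(t_1^{-\kappa}+b). \tag{B.3}$$

*Proof.* Let $\omega'$ be an independent copy of $\omega$. Put $x=(\omega+\omega')/2$, $y=(\omega-\omega')/2$ and $s=t-t'$. Then
$$f(t)\overline{f(t')}=\mathbb E\exp\big(\mathrm itQ(x+y)-\mathrm it'Q(x-y)\big).$$

Condition on $y$ and on the coordinates of $x$ outside $I\cup J$. The remaining $x_i$ are independent signs on $S=\{i:y_i=0\}$ and vanish elsewhere. The phase has the form $s\,x_I^\top ax_J+\phi_1(x_I)+\phi_2(x_J)$.

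Apply Cauchy–Schwarz in $x_J$, and let $x_I'$ be a conditionally independent copy of $x_I$. The squared modulus of the conditional expectation is at most the conditional mean of
$$\prod_{j\in J\cap S}\big|\cos\big(s(x_I-x_I')^\top a_{\cdot j}\big)\big| .$$

Use $|\cos v|\le(3+\cos2v)/4$ and average over the conditioning variables. Averaging over $S\cap J$ turns each factor into $\chi(2v)$. The coordinates of $(x_I-x_I')/2$ are independent, with characteristic function $(3+\cos v)/4\in[0,\chi(v)]$. Hence $|f(t)f(t')|^2\le\mathcal J(4sa)$, and Lemma B.1 gives (B.2).

For $u\in(0,1)$ let $L_u=\{t\in[0,1/b]:|f(t)|>u\}$. By (B.2), two points of $L_u$ are either within $Cu^{-2/\kappa}$ of each other or more than $cu^{2/\kappa}/b$ apart. Cover $[0,1/b]$ by $Cu^{-2/\kappa}$ intervals of the latter length. This shows that $L_u$ has measure at most $Cu^{-4/\kappa}$. Integrating over $u$ gives the first bound in (B.3).

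Taking $t'=0$ in (B.2) gives $|f(t)|\le Ct^{-\kappa}$ for $t\le b^{-1/2}$, and $|f(t)|\le C(bt)^\kappa$ for larger $t$. The first range contributes $Ct_1^{-\kappa}$ to the second integral. In the second range, $1/t\le Cbu^{-1/\kappa}$ on $L_u$. That range therefore contributes at most $Cb\int_0^1u^{-5/\kappa}du\le Cb$. ∎

**Lemma B.3 (General distributions).** *In the notation of Section 3, let $I,J$ be disjoint and suppose that, for some small $\delta$,*
$$\rho\le\tau(\mathcal A_{IJ})\le\|\mathcal A_{IJ}\|_F\le1,\qquad\sum_{I\times J}\mathbb Eh_{ij}^4\le\delta^2,\qquad\mathbb E\,\Xi(h_{IJ})\le\delta .$$
*Let $T=U+\sum_i\phi_i(\xi_i,\gamma_i)$ with arbitrary real measurable $\phi_i$. Then, with constants depending only on $\rho$:*

1. *$|\mathbb Ee^{\mathrm itT}|\le C(1+|t|)^{-\kappa}+C\delta$ for $|t|\le\delta^{-1/2}$.*
2. *There are $b\asymp\delta$ and an event $\Omega$, on an enlarged space, with $\mathbb P(\Omega^c)\le C\delta$ and*
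$$\int_{t_1}^{1/b}\big|\mathbb E1_\Omega e^{\mathrm itT}\big|\,\frac{dt}t\le C(t_1^{-\kappa}+\delta)\qquad(1\le t_1\le1/b).$$
3. *$\mathbb P(|T-y|\le u)\le C(u+\delta)$ for all $y$ and $u\ge0$.*

*Proof.* Realize each pair $(\xi_i,\gamma_i)$ by using a sign $\omega_i$ to choose between two independent copies $(\xi_i^\pm,\gamma_i^\pm)$. Given the copies, $T$ is a polynomial as in Lemma B.2, with
$$a_{ij}=\tfrac12(\xi_i^+-\xi_i^-)^\top A(\xi_j^+-\xi_j^-).$$

Let $a$ be its $I\times J$ submatrix. By the triangle inequality, $\sum\mathbb Ea_{ij}^4\le C\delta^2$ and $\mathbb E\,\Xi(a)\le C\delta$. Lemma A.1 applies with $\bar B=\mathcal A_{IJ}$. Thus $\tau(a)\ge\rho/2$ and $\|a\|_F\le2$ with probability at least $1-C\delta$.

Let $\psi(x)=\min\{x,x^2/b\}$, which is 2-Lipschitz on $[0,\infty)$, and define
$$\Psi=\sum_{i,j}\min\{a_{ij}^2,a_{ij}^4/b^2\}+\sum_i\psi(|a_{i\cdot}|^2)+\sum_j\psi(|a_{\cdot j}|^2).$$
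Then $\mathbb E\Psi\le C(\delta^2/b^2+\delta/b)$. Setting one row or column to zero changes $\Psi$ by at most four times its squared norm. The Efron–Stein inequality therefore gives $\operatorname{Var}\Psi\le16\,\mathbb E\,\Xi(a)\le C\delta$. Taking $b$ to be a large multiple of $\delta$, we get $\Psi\le(\rho/200)^2$ with probability at least $1-C\delta$.

Let $a''$ collect the entries that exceed $b$ in modulus or lie in a row or column of squared norm above $b$. Then $\|a''\|_F^2\le\Psi$. So $a$ is $(b,\rho/2)$-regular on an event $\Omega$, determined by the copies, with $\mathbb P(\Omega^c)\le C\delta$.

Parts 1 and 2 follow by applying Lemma B.2 conditionally. For part 3 we may take $u\ge b$. Apply conditionally the first bound in (B.3) together with Esseen's inequality $\mathbb P(|T-y|\le u)\le Cu\int_0^{1/u}|f(t)|\,dt$ (Petrov, 1975, Chapter III). ∎

## Appendix C. Proofs for Section 3

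### C.1 Proof of Theorem 3.1

We may assume that $\delta$ is small. Fix the blocks of Lemma A.2. Write $T=U+\sum_i\gamma_i$, let $F$ be its distribution function, and put $G=G_{\mathcal A}$ and $t_1=\delta^{-1/\kappa}$.

*Step 1: reduction to low frequencies.* Take $b$ and $\Omega$ from Lemma B.3. Let $V$ be the Fejér density with Fourier transform $(1-b|t|)_+$. Since $G'$ is bounded, the smoothing lemma (Feller, 1971, XVI.3, Lemma 1) gives
$$\|F-G\|_\infty\le2\|(F-G)*V\|_\infty+Cb .$$

Let $V_1$ be a dilation of a fixed Schwartz function, chosen so that its transform lies in $[0,1]$, equals 1 on $[-t_1,t_1]$ and vanishes outside $[-2t_1,2t_1]$. Then $\|V_1\|_{L^1}\le C$.

The kernel $V-V*V_1$ has bounded $L^1$ norm, and its transform is supported in $t_1\le|t|\le1/b$. The part of $F$ coming from $\Omega^c$ has mass at most $C\delta$. For the remaining part of $F$, and for $G$, use Fourier inversion with Lemmas B.3.2 and A.3. This gives
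$$\|(F-G)*(V-V*V_1)\|_\infty\le C\delta .$$

It remains to prove $\|(F-G)*V_1\|_\infty\le C\delta$. For any two laws $F_1,F_2$ with characteristic functions $f_1,f_2$,
$$\|(F_1-F_2)*V_1\|_\infty\le C\min\Big\{\mathrm{TV}(F_1,F_2),\ \int_0^{2t_1}|f_1-f_2|\,\frac{dt}t\Big\}. \tag{C.1}$$
We pass from $F$ to $G$ in four moves: truncate, attach random signs, undo the truncation, and substitute Gaussians.

*Step 2: truncation.* For $k=2,4$ define the seminorms
$$\|z\|_{i,k}=\Big(\sum_{j\ne i}\mathbb E(z^\top A\xi_j)^k\Big)^{1/k}.$$
Put $u_i=\|\xi_i\|_{i,2}$ and $v_i=\|\xi_i\|_{i,4}$. By Jensen's inequality,
$$\sum_i\mathbb Eu_i^2\le1,\qquad\sum_i\mathbb Eu_i^4\le\delta,\qquad\sum_i\mathbb Ev_i^4\le\delta^2. \tag{C.2}$$

Let $\pi_i=\mathbb Eu_i^4$. Let $O_i$ be the union of $\{u_i>1\}$ and an independent event of probability $\pi_i$, so that $\pi_i\le\mathbb P(O_i)\le2\pi_i$. Set $\xi_i'=\xi_i$ off $O_i$ and $\xi_i'=\mathbb E[\xi_i\mid O_i]$ on $O_i$. If $\pi_i=0$, nothing is changed.

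Since $\xi_i$ is centered,
$$\mathbb E[\xi_i1_{O_i}]=(1-\pi_i)\,\mathbb E[\xi_i1_{\{u_i>1\}}].$$
This vector has $\|\cdot\|_{i,2}$ at most $\pi_i$. Hence
$$\|\xi_i'\|_{i,2}\le1\quad\text{almost surely}. \tag{C.3}$$

The two families coincide with probability at least $1-2\delta$. Each $\xi_i'$ is a conditional expectation of $\xi_i$, so it is centered and no convex moment increases. We keep the original seminorms. Then (C.2) and the bounds on $\sum\mathbb Eh_{ij}^2$ and $\sum\mathbb Eh_{ij}^4$ also hold for $\xi'$.

*Step 3: an oscillatory bound for Taylor remainders.* We use two kinds of family:

- (i) the pairs $(\omega_l\xi_l',\gamma_l)$, where the signs have a common mean $\vartheta\in[-1,1]$;
- (ii) families in which each pair is either $(\omega_l\xi_l,\gamma_l)$ with a fair sign, or $(\mathcal E_l,0)$ with $\mathcal E_l\sim\mathcal N(0,\Sigma_l)$.

From such a family remove one or two indices. Let $T_0$ be the statistic formed from the remaining pairs. Let $W=W_1+\dots+W_7$ be the sum of the remaining vectors, split by blocks, and put $\langle z\rangle=\sum_a|z^\top AW_a|$.

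Every nonnegative quadratic form $Q$ satisfies $\mathbb EQ(\mathcal E_l)^2\le3\,\mathbb EQ(\xi_l)^2$. So for a removed index $i$ and fixed $z$,
$$\mathbb E\langle z\rangle^2\le C\|z\|_{i,2}^2,\qquad\mathbb E\langle z\rangle^4\le C\big(\|z\|_{i,2}^4+\|z\|_{i,4}^4\big). \tag{C.4}$$

Say that $\psi$ has *order $k$* if $\psi(x)=x^k\int e^{\mathrm isx}\mu(ds)$ for a complex measure $\mu$ of total variation at most 1. By Taylor's formula, the functions
$$\cos x,\qquad \sin x,\qquad \cos x-1,\qquad \sin x-x,\qquad \cos x-1+x^2/2$$
have orders $0,1,2,3,4$. We claim that if $\psi_1,\psi_2$ have orders $k_1+k_2\le6$, and $|t|\le2t_1$, then for fixed $z_1,z_2$,
$$\Big|\mathbb Ee^{\mathrm itT_0}\psi_1(2tz_1^\top AW)\psi_2(2tz_2^\top AW)\Big|\le\frac{C|t|^{k_1+k_2}}{(1+|t|)^{\kappa}}\,\mathbb E\langle z_1\rangle^{k_1}\langle z_2\rangle^{k_2}. \tag{C.5}$$

To prove this, insert the integral representations and expand the powers over the blocks. Each monomial has at most six factors, so it omits some block. Condition on everything outside that block. What remains is the characteristic function at $t$ of a statistic of the form in Lemma B.3.

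For family (ii), the hypotheses of that lemma hold with $C\delta$ in place of $\delta$. This follows from the Gaussian moment comparison above and the inequality $\mathbb E(\sum_jh_{ij}^2)^2\le\mathbb Eu_i^4+\sum_j\mathbb Eh_{ij}^4$. The hypotheses also hold for the untruncated version of family (i), and truncation changes a characteristic function by at most $4\delta$. Since $\delta\le C(1+|t|)^{-\kappa}$ for $|t|\le2t_1$, Lemma B.3.1 gives (C.5).

*Step 4: attaching random signs.* In this step we drop the primes. Let $\Phi(\vartheta)$ be the characteristic function at $t$ of the statistic for family (i). It is a polynomial in $\vartheta$. It is even, because reversing all signs leaves the statistic unchanged. Hence
$$|\Phi(1)-\Phi(0)|\le\sup_\vartheta|\Phi''(\vartheta)| .$$

For $i\ne j$, remove $i$ and $j$, and put
$$x=2t\xi_i^\top AW,\qquad y=2t\xi_j^\top AW,\qquad w=2th_{ij},\qquad z_i=e^{\mathrm it\gamma_i}.$$
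Differentiating the probabilities $(1\pm\vartheta)/2$ gives
$$\Phi''(\vartheta)=\sum_{i\ne j}\mathbb E\,e^{\mathrm itT_0}z_iz_j\big(-\sin x\sin y\cos w+\mathrm i\cos x\cos y\sin w\big).$$

Given the remaining pairs, $x$ is centered in $\xi_i$, $y$ is centered in $\xi_j$, and $w$ is centered in each of them separately. The factor multiplying $e^{\mathrm itT_0}$ may therefore be replaced by
$$\begin{aligned}&-(z_i\sin x-x)(z_j\sin y-y)-z_iz_j\sin x\sin y\,(\cos w-1)\\&+\mathrm i(z_i\cos x-1)(z_j\cos y-1)\,w+\mathrm iz_iz_j\cos x\cos y\,(\sin w-w).\end{aligned}$$

Write $z_i\sin x-x=(z_i-1)\sin x+(\sin x-x)$, and split $z_i\cos x-1$ in the same way. Apply (C.5) conditionally on the pairs $i$ and $j$. With $L_i=|\gamma_i|+\langle\xi_i\rangle^2$, this yields
$$|\Phi''|\le\frac{C(|t|^3+t^6)}{(1+|t|)^\kappa}\sum_{i\ne j}\mathbb E\Big[L_iL_j\langle\xi_i\rangle\langle\xi_j\rangle+h_{ij}^2\langle\xi_i\rangle\langle\xi_j\rangle+|h_{ij}|L_iL_j+|h_{ij}|^3\Big].$$

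Put $M_i=|\gamma_i|+u_i^2+v_i^2$, so that $\sum_i\mathbb EM_i^2\le C\delta$. By (C.4), the conditional second moment of $L_i$ is at most $CM_i^2$. Cauchy–Schwarz then bounds the last three sums:
$$\begin{aligned}\sum\mathbb E|h_{ij}|^3&\le\Big(\sum\mathbb Eh_{ij}^2\Big)^{1/2}\Big(\sum\mathbb Eh_{ij}^4\Big)^{1/2}\le\delta,\\ \sum\mathbb E|h_{ij}|L_iL_j&\le C\sum\mathbb E|h_{ij}|M_iM_j\le C\sum_i\mathbb EM_i^2\le C\delta,\\ \sum\mathbb Eh_{ij}^2\langle\xi_i\rangle\langle\xi_j\rangle&\le C\sum\mathbb Eh_{ij}^2u_iu_j\le C\delta\sum_i\mathbb Eu_i^2\le C\delta .\end{aligned}$$

For the first sum, use $2L_iL_j\langle\xi_i\rangle\langle\xi_j\rangle\le L_i^2\langle\xi_j\rangle^2+L_j^2\langle\xi_i\rangle^2$. Lemma A.4, applied conditionally to each pair of blocks, gives
$$\sum_{i\ne j}\mathbb EL_i^2\langle\xi_j\rangle^2\le C\sum_i\mathbb EM_i^2\sum_j\mathbb Eu_j^2+C\sum_l\sum_{i\ne j}\mathbb Eh_{il}^4h_{jl}^2\le C\delta+C\sum_l\mathbb Ev_l^4u_l^2 .$$
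The last sum is at most $\delta^2$ by (C.2) and (C.3). This is the only place where truncation is needed. We conclude that
$$|\Phi(1)-\Phi(0)|\le C\delta\,(|t|^3+t^6)(1+|t|)^{-\kappa}. \tag{C.6}$$

*Step 5: substituting Gaussians.* Return to the untruncated vectors with fair signs. Replace $(\omega_i\xi_i,\gamma_i)$ by $(\mathcal E_i,0)$ one index at a time. With $x=2t\xi_i^\top AW$ and $x^*=2t\mathcal E_i^\top AW$, the $i$th replacement changes the characteristic function by
$$\mathbb Ee^{\mathrm itT_0}(z_i\cos x-\cos x^*).$$

Expand the two terms as
$$z_i\cos x=z_i-\tfrac{x^2}2+(z_i-1)(\cos x-1)+\big(\cos x-1+\tfrac{x^2}2\big),$$
$$\cos x^*=1-\tfrac{x^{*2}}2+\big(\cos x^*-1+\tfrac{x^{*2}}2\big).$$
The quadratic terms cancel because the covariances agree, and $|\mathbb Ez_i-1|\le t^2\mathbb E\gamma_i^2$. By (C.4) and (C.5), the total change over all indices is at most
$$\frac C{(1+|t|)^{\kappa}}\sum_i\mathbb E\big[t^2\gamma_i^2+|t|^3|\gamma_i|u_i^2+t^4(u_i^4+v_i^4)\big]\le\frac{C\delta(t^2+t^4)}{(1+|t|)^\kappa}. \tag{C.7}$$

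Since $\kappa>6$, the bounds (C.6) and (C.7) integrate against $dt/t$ to at most $C\delta$. Truncating and undoing the truncation each cost at most $2\delta$ in total variation. The theorem follows from (C.1). ∎

### C.2 Proof of Corollary 3.1

Let $\xi_i$ be $\epsilon_i$ times the $i$th unit vector, and take $A=P^\circ$. Before rescaling, $\mathcal A$ has the same nonzero eigenvalues as $\Lambda^{1/2}P^\circ\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(\sigma_i^2)$. Hence $\tau(\mathcal A)^2\asymp\|\mathcal A\|_F^2\asymp K$. Also $K\ge\underline c$, because $\|P\|_F\le K$.

We have $|P_{ij}|\le\overline cK/n$ and $\sum_jP_{ij}^2\le P_{ii}$. After rescaling, the first two terms of (3.1) are therefore at most $C\sqrt K/n$ and $C/n$. Taking $\gamma_i=0$ gives the first bound.

For the second, take $\gamma_i=P_{ii}(\epsilon_i^2-\sigma_i^2)$, which adds at most $CK/n$ to $\delta$. Apply the theorem to both $\epsilon$ and $\mathcal E$. ∎

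### C.3 Proof of Corollary 3.2

Normalize $\|\Sigma\|_F=1$. We may assume that $L=\sum_i\mathbb E|\xi_i|^4$ is small. Take $A=I$ and $\gamma_i=|\xi_i|^2-\mathbb E|\xi_i|^2$.

The full block matrix $(\Sigma_i^{1/2}\Sigma_j^{1/2})$ has the same nonzero eigenvalues as $\Sigma$. It differs from $\mathcal A$ by at most $\sqrt L$ in Frobenius norm. Hence $\rho/2\le\tau(\mathcal A)\le\|\mathcal A\|_F\le1$.

Moreover, $\sum\mathbb Eh_{ij}^4\le L^2$, $\sum_i\mathbb E\gamma_i^2\le L$, and
$$\sum_i\mathbb E\Big(\sum_jh_{ij}^2\Big)^2\le\sum_i\mathbb E(\xi_i^\top\Sigma\xi_i)^2+L^2\le2L .$$
Apply Theorem 3.1 to the $\xi_i$ and to their Gaussian versions, for which $L$ grows by a factor of at most 3. For $\Sigma=I_r$ with $r\ge13$, take $\rho=13^{-1/2}$. ∎

### C.4 Proof of Proposition 3.1

Here $P_{ii}=r/n$, and $P^\circ$ has the eigenvalue $1-1/k$ with multiplicity $r$. So $\tau(P^\circ)^2\ge r/52$, and Assumption 1 holds.

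*Off-diagonal form.* The variable $\epsilon^\top P^\circ\epsilon$ lies in $k^{-1}\mathbb Z$ and has variance at most $2r$. By Chebyshev's inequality it has an atom of mass at least $c/(k\sqrt r)=c\sqrt r/n$. Its Gaussian version has no atoms.

*Size.* Both critical values are nonrandom, because $e_i^2=1$. The size is thus a tail probability of this lattice variable. By Chebyshev's inequality, at most $Ck\sqrt r$ distinct tail probabilities lie in $[0.005,0.2]$. Some $\alpha\in[0.01,0.1]$ is therefore at distance at least $c/(k\sqrt r)$ from every tail probability.

*Full form.* Write $(\epsilon^\top P\epsilon-r)/\sqrt r=\sum_{l\le r}(S_l^2-1)/\sqrt r$, where $S_l$ is a normalized sum of $k$ signs. Then $\mathbb E(S_l^2-1)^2=2-2/k$.

Let $\varphi(x)=e^{-a^2x^2/2}$ with $0<a\le1$. Replace the $S_l$ by standard normals one at a time. At each step, expand $\varphi$ to second order around the sum $W$ of the other terms, which satisfies $\mathbb EW^2\le2$.

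The second-order terms contribute
$$-\frac{\mathbb E\varphi''(W)}{rk}\ge\frac{a^2(1-3a^2)}{rk}.$$
The remainder, as a function of $s=S_l$, has fourth derivative at most $Ca^3r^{-3/2}(1+s^4)$. Signs and normals share three moments, so Lindeberg replacement within the group bounds its contribution by $Ca^3r^{-3/2}/k$.

For a small fixed $a$, the two expectations of $\varphi$ thus differ by at least $c/k$. Since $\varphi$ has total variation 2, the Kolmogorov distance is at least $c/k=cr/n$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

Divide the statistic, the critical values and $H$ by $\sqrt K$. Put $A=(a_{ij})=P^\circ/\sqrt K$ and $\delta=\sqrt K/n$, which we may assume is small. Then
$$c\le\tau(A)\le\|A\|_F\le1,\qquad|a_{ij}|\le C\delta,\qquad\sum_ja_{ij}^2\le C/n\le C\delta .$$

Define the diagonal matrices
$$D_1=\operatorname{diag}(e_i^2),\quad D_0=\mathbb ED_1,\quad E=D_1-D_0,\quad D_u=D_0+uE,\quad\bar D=D_0+D_1,$$
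and let $B_u=D_u^{1/2}AD_u^{1/2}$ for $u\in[0,1]$. The entries $E_i$ are independent and centered, with bounded variance. Up to conjugation by signs, $B_1=H^\circ$.

Take the blocks of Lemma A.2 for $\epsilon^\top A\epsilon$. Here and below, normalizing the Frobenius norm changes only constants.

Call a random variable *negligible* if it is bounded by a sum of at most $C$ nonnegative terms, each having mean at most $C\delta$ and depending on at most six blocks. If $\mathcal R$ is negligible and $T=\epsilon^\top A\epsilon+\sum_i\phi_i(\epsilon_i)$, then
$$\mathbb P(|T|\le\mathcal R)\le C\delta. \tag{D.1}$$
Indeed, this event forces $|T|$ to be at most $C$ times one of the terms. For each term, condition on everything outside a block that it omits, and apply Lemma B.3.3.

*Step 1: a good event.* By Lemma A.1, $\tau(H_{I_1J_1})\ge c$ with probability at least $1-C\delta$. The sum $\sum a_{ij}^2\bar D_i\bar D_j$ has bounded mean and variance at most $C(1/n+\delta^2)$. It is therefore at most $C$ with probability at least $1-C\delta$. We work on the intersection of these two events.

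For each $u$, either $D_u\succeq D_0/2$ or $D_u\succeq D_1/2$. Hence
$$c\le\tau(B_u)\le\|B_u\|_F\le C,\qquad|g_{B_u}(t)|\le C(1+|t|)^{-13/2}. \tag{D.2}$$

*Step 2: linearizing the estimated Gaussian law.* Put $z=2\mathrm it$ and
$$\Gamma(u)=\log g_{B_u}(t)=-\tfrac12\log\det(I-zAD_u).$$
Let $\mathcal G=(I-zB_u)^{-1}$, so that $\|\mathcal G\|\le1$ and $\|\mathcal G-I\|_F\le C|t|$. Let
$$S=z(I-zAD_u)^{-1}A=zA+z^2AD_u^{1/2}\mathcal GD_u^{1/2}A. \tag{D.3}$$
Then $2\Gamma'=\operatorname{tr}SE$ and $2\Gamma''=\operatorname{tr}SESE$.

Put $M_1=D_u^{1/2}AEAD_u^{1/2}$ and $M_2=D_u^{1/2}AEAEAD_u^{1/2}$. Since $\operatorname{tr}AE=0$,
$$2\Gamma'=z^2\operatorname{tr}\mathcal GM_1,\qquad2\Gamma''=z^2\operatorname{tr}(AE)^2+2z^3\operatorname{tr}\mathcal GM_2+z^4\operatorname{tr}(\mathcal GM_1)^2 .$$
Here powers are taken inside the trace. Using $|\operatorname{tr}\mathcal GM|\le|\operatorname{tr}M|+C|t|\|M\|_F$, we get $|\Gamma'|^2+|\Gamma''|\le C(t^2+t^6)\mathcal R_0$, where
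$$\mathcal R_0=\sup_u\Big\{|\operatorname{tr}M_1|^2+\|M_1\|_F^2+|\operatorname{tr}(AE)^2|+|\operatorname{tr}M_2|+\|M_2\|_F\Big\}.$$

We show that $\mathcal R_0$ is negligible. In the traces, substitute $D_u=D_0+uE$. In the norms, enlarge $D_u$ to $\bar D$. Then split each random diagonal factor into its seven blocks. Every resulting term depends on at most four blocks, and the estimates below hold equally for these restricted terms.

Because $A$ has zero diagonal, the following four traces are multilinear in the $E_i$. Orthogonality and the bound $|(AD_0A)_{jk}|\le C/n$ give their second moments.

| Trace | Second moment at most |
|---|---|
| $\operatorname{tr}D_0AEA$ | $C/n$ |
| $\operatorname{tr}(AE)^2$ | $C\delta^2$ |
| $\operatorname{tr}D_0AEAEA$ | $C/n^2$ |
| $\operatorname{tr}(AE)^3$ | $C\delta^2/n$ |

The middle index in $AEA$ differs from both outer indices, so
$$\mathbb E\|\bar D^{1/2}AEA\bar D^{1/2}\|_F^2\le C\sum_{i,j,k}a_{ij}^2a_{jk}^2\le C/n .$$

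For $M_2$, let $e'$ be an independent copy of $e$. The two middle indices are distinct, so Jensen's inequality lets us replace $E_j$ by $e_j^2-e_j'^2$. Next enlarge $\bar D_i$ to $V_i=D_{0,i}+e_i^2+e_i'^2$. Exchanging $e_j$ and $e_j'$ fixes $V_j$, so we may attach independent signs to the differences.

Average over these signs, and put $y_j=V_j\sum_ia_{ij}^2V_i$. Then
$$\begin{aligned}\mathbb E\sup_u\|M_2\|_F&\le C\,\mathbb E\Big(\sum_{j,k}y_jy_k\,a_{jk}^2V_jV_k\Big)^{1/2}\\&\le C\Big(\mathbb E\sum_jy_j^2\Big)^{1/2}\Big(\mathbb E\sum_{j,k}a_{jk}^4V_j^2V_k^2\Big)^{1/4}\le C(\delta/n)^{1/2}\le C\delta .\end{aligned}$$
So $\mathcal R_0$ is negligible.

Now apply Taylor's formula in $u$, followed by Fourier inversion. The remainder is integrable by (D.2), since $13/2>6$. We obtain
$$\|G_{H^\circ}-G_{B_0}-\mathcal W\|_\infty\le C\mathcal R_0,\qquad\mathcal W(y)=\sum_iw_i(y)E_i, \tag{D.4}$$
where $\mathcal W$ has Fourier–Stieltjes transform $\frac12g_{B_0}(t)\sum_iS_{ii}E_i$, with $S$ evaluated at $u=0$.

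These $S_{ii}$ are nonrandom, and $|S_{ii}|\le Ct^2/n$ by (D.3). Hence $|w_i|\le C/n$. Moreover,
$$\|\mathcal W\|_\infty+\|\mathcal W'\|_\infty\le\sum_a\int\big(1+|t|^{-1}\big)\,|g_{B_0}(t)|\,\Big|\sum_{i\in\mathcal B_a}S_{ii}E_i\Big|\,dt .$$
Each summand has second moment at most $C/n$, so the square of the left side is negligible.

*Step 3: the two reference laws.* Let $\widehat G$ be the distribution function whose quantile is $\widehat c_\alpha$. We show that $\|\widehat G-G_{H^\circ}\|_\infty$ is bounded by a negligible variable, outside an event of probability $C\delta$.

For the wild bootstrap, apply Theorem 3.1 conditionally on the data. On the good event it bounds the distance by
$$C\Big(\sum_{i,j}a_{ij}^4e_i^4e_j^4\Big)^{1/2}+C\sum_i\Big(\sum_ja_{ij}^2e_i^2e_j^2\Big)^2 .$$
Splitting $i$ and $j$ by blocks shows that this is negligible.

For the analytic critical value, let $N=H-H^\circ$, with diagonal entries $N_i$. Six moments give $\mathbb EN_i^k\le C\delta^k$ for $k\le3$. Also $n\delta^2=K/n\le1$, so $\mathbb E\|N\|_F^2\le C$.

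For independent centered variables, $\mathbb E|\sum X_i|^{3/2}\le2\sum\mathbb E|X_i|^{3/2}$ (von Bahr and Esseen, 1965). Applied to $X_i=N_i^2-\mathbb EN_i^2$, this shows that $\|N\|_F\le C$ outside an event of probability $Cn\delta^3\le C\delta$. We discard that event too.

Join $H^\circ$ to $\widetilde H$ by the path
$$H_u=c_u(H^\circ+uN),\qquad c_u=\frac{\|H^\circ\|_F}{\|H^\circ+uN\|_F}.$$
The Frobenius norm is constant along this path, and $\tau(H_u)\ge c_1\tau(H_{I_1J_1})\ge c$.

For any symmetric $B$,
$$\log g_B(t)=\frac{z^2}4\|B\|_F^2+\operatorname{tr}\varphi(B),\qquad \varphi(0)=0,\quad\varphi'(x)=\frac{z^3x^2}{2(1-zx)} .$$
Thus $|\varphi'(x)|\le C|t|^3x^2$, and $|\varphi'(H_u)_{ii}|\le C|t|^3(H^2)_{ii}$.

Since $H\succeq0$, and taking the diagonal does not increase the Schatten 3-norm, we have $\operatorname{tr}|H^\circ+uN|^3\le8\operatorname{tr}H^3$. Also $c_u$ is decreasing, with $1-c_1\le C\sum_i\min\{1,N_i^2\}$. Differentiating along the path and inverting with Lemma A.3 gives
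$$\|G_{\widetilde H}-G_{H^\circ}\|_\infty\le C\sum_iN_i(H^2)_{ii}+C\sum_i\min\{1,N_i^2\}\operatorname{tr}H^3 .$$

The first sum splits over pairs of blocks and has mean at most $C(\delta+n\delta^3)\le C\delta$.

For the second sum, separating coincident indices gives
$$\mathbb E\operatorname{tr}H^3\le K^{-3/2}\Big(\operatorname{tr}(PD_0)^3+C\sum_{i,j}P_{ii}P_{ij}^2\Big)\le CK^{-1/2}.$$
The matrix $H$ has the same nonzero spectrum as $\sum_je_j^2x_jx_j^\top$, where $x_j$ is the $j$th column of $K^{-1/4}P^{1/2}$. The triangle inequality for the Schatten 3-norm splits this sum by blocks. It also separates the $i$th summand, whose norm is $N_i$.

Each resulting term depends on at most two blocks. By independence, its mean is at most $Cn(\delta^2K^{-1/2}+\delta^3)\le C\delta$. Both sums are therefore negligible.

*Step 4: the rejection probability.* By Steps 1 to 3 there is a negligible $\mathcal R\ge\delta$ such that, with probability at least $1-C\delta$,
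$$\|\widehat G-G_{B_0}-\mathcal W\|_\infty\le\mathcal R,\qquad\|\mathcal W\|_\infty+\|\mathcal W'\|_\infty\le\mathcal R^{1/2}.$$

Let $G_{B_0}(y_0)=1-\alpha$. By Lemma A.3, $f_0=G_{B_0}'(y_0)\ge c$. Put
$$y_\pm=y_0-\mathcal W(y_0)/f_0\pm C_1\mathcal R .$$
By Markov's inequality we may also assume $C_1^2\mathcal R\le1$. Then $|y_\pm-y_0|\le C\mathcal R^{1/2}$, and Taylor's formula gives
$$\widehat G(y_\pm)=1-\alpha\pm C_1f_0\mathcal R+O(\mathcal R).$$
The implied constant does not depend on $C_1$. For large $C_1$ it follows that $y_-\le\widehat c_\alpha\le y_+$.

By (D.1), the rejection probability is therefore within $C\delta$ of
$$\mathbb P\Big(\epsilon^\top A\epsilon+\sum_i\gamma_i>y_0-d^\top Ad\Big),\qquad\gamma_i=2(Ad)_i\epsilon_i+\frac{w_i(y_0)}{f_0}E_i .$$

Let $\delta_d$ be the expression in braces in (4.1). Since $P^2\preceq P$ and $\sum_iP_{ii}d_i^2\le CK|d|^2/n$, we have $|d^\top Ad|+|Ad|^2\le C\delta_d$. Hence $\sum_i\mathbb E\gamma_i^2\le C\delta_d$. By Theorem 3.1 and the bounded density in Lemma A.3, the last probability equals
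$$1-G_{\Lambda^{1/2}A\Lambda^{1/2}}(y_0)+O(\delta_d).$$

Finally, $D_0=\Lambda+\operatorname{diag}(d_i^2)$. Along the segment from $\Lambda$ to $D_0$, formula (D.3) bounds the derivative of the log characteristic function by $Ct^2|d|^2/n$. Therefore
$$\|G_{\Lambda^{1/2}A\Lambda^{1/2}}-G_{B_0}\|_\infty\le C|d|^2/n\le C\delta_d .$$
Since $G_{B_0}(y_0)=1-\alpha$, this proves (4.1). ∎

### D.2 Proof of Theorem 4.2

We may assume $\bar x^4\ell^2\le n_0$. Truncate the pilot errors at $M=\sqrt{n_0/\ell}/\bar x$. The probability that any error is changed is at most $\overline c\,\bar x^4\ell^2/n_0$.

After truncation, each coordinate of the normalized pilot score has mean at most $C/M^3\le C\sqrt{\ell/n_0}$ in modulus. Bernstein's inequality and a union bound then give, for large $C_0$,
$$\mathbb P\big(\|\mathbf X_0^\top(Y_0-\mathbf X_0\beta^0)/n_0\|_\infty>\lambda_0/2\big)\le C\bar x^4\ell^2/n_0 .$$
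Outside this event, Assumption 2.3 implies $\|\widehat\beta-\beta^0\|_1\le Cs_0\lambda_0$ (Bickel, Ritov and Tsybakov, 2009; LMTW, Lemma B.1).

Put $h=\beta^0-\widetilde\beta$ and $d=\mathbf Xh$, so that $e=\epsilon+d$. Under $H_0$ we have $Rh=0$ and
$$\|h\|_1\le2\|\widehat\beta-\beta^0\|_1\le Cs_0\sqrt{\ell/n_0}.$$
Assumption 2 then gives $\|d\|_\infty\le C$, $|d|^2/n\le C\|h\|_1^2$, and
$$d^\top Pd\le\frac n\theta\big|R(\widehat\Theta\widehat\Sigma-I_p)h\big|^2\le Cm\ell\|h\|_1^2\le\frac{Cms_0^2\ell^2}{n_0}.$$
Apply Theorem 4.1 conditionally on the pilot subsample, and use $K\le m$ and $n_0\le n$. ∎

### D.3 Proof of Proposition 4.1

Let $\varrho=|R\beta^0-q|$. The point $\beta^0-R^\top(R\beta^0-q)$ satisfies the restrictions and lies within $\ell_1$ distance $\sqrt m\varrho$ of $\beta^0$. With $h$ and $d$ as above, it follows that with probability tending to one
$$\|h\|_1\le Cs_0\sqrt{\ell/n_0}+\sqrt m\varrho .$$
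The rate conditions then give $m\ell\|h\|_1^2=o(n\varrho^2)$.

Hence $R\widehat\Theta\widehat\Sigma h=R\beta^0-q+o(\varrho)$, and
$$d^\top Pd\asymp n\varrho^2,\qquad S:=\sum_iP_{ii}d_i^2\le CK\|h\|_1^2=o(n\varrho^2).$$
Given the pilot subsample, $e^\top P^\circ e$ thus has mean at least $cn\varrho^2$ and variance $O(K+n\varrho^2)$.

Both reference laws are centered with variance $2\|H^\circ\|_F^2$, where $H$ is as in Section 2.2. So $\widehat c_\alpha\le C\|H^\circ\|_F$. From $P_{ij}^2\le P_{ii}P_{jj}$ and $\sum_jP_{ij}^2\le P_{ii}$ we get
$$\mathbb E\|H^\circ\|_F^2\le C(K+S+S^2)=o(n^2\varrho^4).$$
Chebyshev's inequality completes the proof. ∎

### D.4 Proof of Corollary 4.1

Under their Assumption 2, LMTW establish the following.

- With probability tending to one, the design entries are $O(\ell^{1/\nu})$, the normalized columns are bounded, and the restricted eigenvalue condition holds (their Lemma B.2 and its proof).
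- $\|\widehat\Theta\widehat\Sigma-I_p\|_{\max}=O_{\mathbb P}(\sqrt{\ell/n})$ (the proof of their Lemma D.5).
- With probability tending to one, $\theta\ge c$, $\|P^\circ\|_F^2\ge cK$ and $K\ge cr$ (their Proposition 4.1, Lemma D.1 and Remark E.3).

The bound $\max_iP_{ii}=O_{\mathbb P}(K/n)$ is part of their assumption. For $r$ above a constant, Remark 3.1 gives Assumption 1.3.

Assumptions 1 and 2 therefore hold, with $\bar x\asymp\ell^{1/\nu}$ and fixed constants, on design events whose probability can be made arbitrarily close to one. Apply Theorem 4.2 on these events. ∎
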